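# A SHORT PROOF OF CORRECTED MEAN AND VARIANCE EXPANSIONS FOR THE VARIABLE BANDWIDTH DISTRIBUTION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Janssen, Swanepoel and Veraverbeke proposed a kernel distribution function estimator whose bandwidth $h$ is divided by the square root of a pilot density estimate with bandwidth $g$. Their main theorem, on its mean and variance, is false as stated. We give a short and complete proof of a corrected version. We assume that the density is positive and three times continuously differentiable near the point of interest, that the kernel is symmetric and smooth with sufficiently light tails, and that $g/h\to c<\infty$.

If $ngh^3\to\infty$, the stated mean expansion holds up to an explicit term due to distant observations. This term is negligible when the pilot is truncated from below, but not for exponential data without truncation. If $ng^2\to\infty$ and the kernel is positive at the origin, the variance has the stated form with a strictly smaller constant in the $h/n$ term. For the normal kernel and $c=0$, that constant is $7/16$ of the stated one.

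*Some key words:* Bias; Distribution function estimator; Efron–Stein inequality; Pilot estimator; Square root law; Variable bandwidth

*AMS Subject classification:* Primary 62G05, Secondary 62G20

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent with distribution function (df) $F$ and density $f$, and let $K$ be a df with symmetric density $k$. Write $\mu_j=\int v^jk(v)\,dv$ and $c_1=\int vk(v)K(v)\,dv=\frac12\int K(1-K)$. Smoothing the empirical df $F_n$ with $K$ and a fixed bandwidth $h$ introduces a bias of order $h^2$ and lowers the variance by about $2c_1f(x)h/n$ (Azzalini, 1981).

To reduce this bias, Janssen, Swanepoel & Veraverbeke (2004), henceforth JSV, applied the square root law of Abramson (1982). Their estimator is the case $\tau=0$ of

$$\widehat F(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\sqrt{\widehat f_g(X_i)\vee\tau}\Big),\qquad \widehat f_g(y)=\frac1{ng}\sum_{j=1}^nk\Big(\frac{y-X_j}{g}\Big).\tag{1.1}$$

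We allow a fixed floor $\tau\ge0$, since the same proof covers it. The main result of JSV, their Theorem 2, assumes that $F$ is smooth near $x$ and that $g/h\to c<\infty$. It asserts that

$$E\widehat F(x)=F(x)+B_n+o(h^4),\qquad B_n=\frac{\mu_4h^4}{24}\Big(\frac1f\Big)'''(x)-\frac{\mu_2^2g^2h^2}{4}\Big(\frac{f''}{f}\Big)'(x),\tag{1.2}$$

if $ngh^3\to\infty$ and $ng^2\to\infty$, and that

$$\operatorname{Var}\widehat F(x)=\frac{F(x)(1-F(x))}{n}-2c_1\frac hnf^{1/2}(x)+o\Big(\frac hn\Big)\tag{1.3}$$

if $ngh^3\to\infty$ and $h^3/g\to0$. The only argument we know for these formulas is the sketch in JSV. It multiplies out four Taylor series, splits the estimator into four sums, and then considers ten variances and covariances.

Neither assertion can be proved as stated. Formula (1.2) fails for the exponential distribution, and (1.3) has the wrong constant for every admissible $F$ and every admissible kernel with $k(0)>0$. We therefore prove corrected statements. Our bandwidth and kernel smoothness conditions are weaker than those of JSV. For the variance we add one assumption, $k(0)>0$.

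Both difficulties have known counterparts in density estimation. Terrell & Scott (1992) showed that observations in the tails can destroy the $h^4$ bias; see also Hall, Hu & Marron (1995). Truncation, as in Abramson (1982) and McKay (1993), is the standard remedy. The effect of the pilot was studied by Hall & Marron (1988) and Giné & Sang (2010, 2013). Nakarmi & Sang (2017) computed its contribution to the limiting variance, using a Hoeffding decomposition and uniform rates for the pilot. General formulas for the bias coefficients are due to Hall (1990), McKay (1993) and Jones, McKay & Hu (1994).

Our proof has two parts. For the mean we linearize in the pilot, as Hall & Marron do, and read off every coefficient from a single scaling identity. We claim no novelty for that identity. For the variance we delete one observation and apply the Efron–Stein inequality. A deterministic counting bound controls the effect of the deletion, so that no $U$-statistics, exponential inequalities or tail conditions on $f$ are needed. The counting bound adapts the covering argument used to prove universal consistency of kernel regression (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980).

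Section 2 states the expansions, Section 3 shows that the corrections are needed, and Section 4 contains the proofs.

## 2. ASYMPTOTIC EXPANSIONS FOR MEAN AND VARIANCE

We fix $x$ and use two conditions, both implied by those of JSV.

**(C1)** $f$ is three times continuously differentiable near $x$, and $f(x)>0$.

**(C2)** $k$ is a symmetric probability density with two continuous derivatives, and $|v|^{6+j}|k^{(j)}(v)|$ is bounded for $j=0,1,2$.

Let $0\le\tau<f(x)$. Choose $\delta>0$ such that $f$ is $C^3$ and exceeds $\tau$ on $[x-2\delta,x+2\delta]$, and put $I=[x-\delta,x+\delta]$. We first treat a nonrandom scale function $\varphi$, that is,

$$T_n=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\varphi(X_i)\Big).$$

**Theorem 1.** *Assume (C1), (C2) and $h\to0$. Let $\varphi$ be measurable, and positive and $C^3$ on $I$. Put*

$$r_n=E\Big[\Big|K\Big(\frac{x-X_1}{h}\varphi(X_1)\Big)-1\{X_1\le x\}\Big|\,1\{X_1\notin I\}\Big].$$

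*Then*

$$ET_n=F(x)+\frac{\mu_2h^2}{2}\Big(\frac f{\varphi^2}\Big)'(x)+\frac{\mu_4h^4}{24}\Big(\frac f{\varphi^4}\Big)'''(x)+O(r_n)+o(h^4),$$

$$\operatorname{Var}T_n=\frac{F(x)(1-F(x))}{n}-2c_1\frac hn\frac{f(x)}{\varphi(x)}+O\Big(\frac{r_n}n\Big)+o\Big(\frac hn\Big).$$

*If $\inf_{\mathbb R}\varphi>0$, then $r_n=O(h^5)$.*

**Remark 1.** These are the coefficients in Theorem 1 of JSV, except that the term $12f''\varphi^2\varphi'$ in their $Q_1$ should have a minus sign. Their statement omits $r_n$, which is not possible in general. If $\varphi$ vanishes on a half-line $(a,\infty)$ of positive probability, with $a>x+\delta$, and is bounded away from zero elsewhere, then the bias does not even tend to zero.

For the estimator (1.1), denote the contribution of the distant observations by

$$R_n=\frac1n\sum_{i:\,X_i\notin I}\Big[K\Big(\frac{x-X_i}{h}\sqrt{\widehat f_g(X_i)\vee\tau}\Big)-1\{X_i\le x\}\Big].$$

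For $\gamma\ge0$ define

$$m(v)=\tfrac12vk(v),\qquad m_\gamma(v)=\int m(v-\gamma z)k(z)\,dz,$$

$$K_\gamma=K+m_\gamma,\qquad V(\gamma)=\int K_\gamma(1-K_\gamma).$$

**Theorem 2.** *Assume (C1) and (C2), and let $h\to0$ and $g/h\to c\in[0,\infty)$.*

*(a) If $ngh^3\to\infty$, then*

$$E\widehat F(x)=F(x)+B_n+ER_n+o(h^4).\tag{2.1}$$

*Thus (1.2) holds exactly when $ER_n=o(h^4)$. This is the case if $\tau>0$, and also if $F$ is concentrated on an interval on which $f$ is bounded away from zero.*

*(b) If $ng^2\to\infty$ and $k(0)>0$, then*

$$\operatorname{Var}\widehat F(x)=\frac{F(x)(1-F(x))}{n}-V\big(cf^{1/2}(x)\big)\frac hnf^{1/2}(x)+o\Big(\frac hn\Big).\tag{2.2}$$

**Remark 2.** Since $ng^2=ngh^3\cdot g/h^3$, part (b) covers all bandwidths for which (1.3) was asserted. It includes the untruncated estimator and places no condition on $f$ away from $x$. The assumption $k(0)>0$ holds for every unimodal kernel. We make no claim about the variance when $k(0)=0$.

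## 3. ILLUSTRATION: WHY THE CORRECTIONS ARE NEEDED

**Proposition.** *Assume (C2).*

*(i) $V(\gamma)<2c_1$ for every $\gamma\ge0$, and $V(0)=c_1-\frac14\int v^2k^2(v)\,dv$.*

*(ii) Let $f(y)=e^{-y}1\{y>0\}$, $x>0$ and $\tau=0$, and let the bandwidths be as in Theorem 2(a). Then*

$$\liminf_{n\to\infty}\ \frac{\log^2h}{h^2}\,\big(E\widehat F(x)-F(x)\big)>0.$$

Part (ii) contradicts (1.2). It is the df version of the phenomenon found by Terrell & Scott (1992). Part (i), together with (2.2), contradicts (1.3). For the standard normal kernel,

$$2c_1=\frac1{\sqrt\pi},\qquad V(0)=\frac7{16\sqrt\pi}.$$

The choice $h=n^{-1/7}$, $g=n^{-1/5}$ meets all the bandwidth conditions of JSV and has $c=0$.

The sketch in JSV misses the change of constant because it replaces $\widehat f_g-f$ by its tangent line at $x$ over distances of order $h$, whereas $\widehat f_g-f$ fluctuates on the scale $g=O(h)$. As a check on (2.2), note that $K_0'=\frac32k+\frac12vk'$. In one dimension, the limiting variance in Theorem 5.1 of Nakarmi & Sang (2017) for the corresponding density estimator equals $f^{3/2}(x)\int(K_0')^2$, so the same effective kernel appears there.

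## 4. PROOFS

The letter $C$ denotes constants that do not depend on $n$, on the sample, or on the parameters $A$ and $M$ below. Put $u_i=(x-X_i)/h$, and in integrals over $y$ write $u=(x-y)/h$. Let $L(v)=K(v)-1\{v\ge0\}$. The functions $L$ and $m$ are odd away from the origin, and

$$\int vL(v)\,dv=-\frac{\mu_2}2,\qquad\int v^3L(v)\,dv=-\frac{\mu_4}4,\qquad\int vm(v)\,dv=\frac{\mu_2}2,\tag{4.1}$$

where the first two identities follow by integration by parts.

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $0\le r\le3$, and let $\varphi>0$ and $q$ be $C^r$ on $I$. Let $\Lambda$ be $C^r$ away from $0$, with $|v^l\Lambda^{(l)}(v)|\le C(1+|v|)^{-5}$ for $l\le r$. Then*

$$\int_I\Lambda(u\varphi(y))q(y)\,dy=\sum_{j=0}^r\frac{(-1)^jh^{j+1}}{j!}\Big(\frac q{\varphi^{j+1}}\Big)^{(j)}(x)\int v^j\Lambda(v)\,dv+o(h^{r+1}).$$

*Proof.* With $G(u,t)=\Lambda(u\varphi(t))q(t)$, the left side is $h\int_{|u|\le\delta/h}G(u,x-hu)\,du$. For $j\le r$, the derivative $\partial_t^jG$ is a sum of terms $v^l\Lambda^{(l)}(v)$, evaluated at $v=u\varphi(t)$ and multiplied by continuous functions of $t$. Hence $|\partial_t^jG|\le C(1+|u|)^{-5}$ for $t\in I$. Taylor's formula in $t$ gives

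$$G(u,x-hu)=\sum_{j=0}^r\frac{(-hu)^j}{j!}\partial_t^jG(u,x)+h^re_h(u),$$

where $e_h(u)\to0$ for $u\neq0$ and $|e_h(u)|\le C(1+|u|)^{-2}$. By dominated convergence the remainder contributes $o(h^{r+1})$. Extending the other integrals to the whole line costs $O(h^5)$. Finally, we take the derivative outside the integral and rescale:

$$\int u^j\partial_t^jG(u,t)\,du=\partial_t^j\Big[q(t)\int u^j\Lambda(u\varphi(t))\,du\Big]=\Big(\frac q{\varphi^{j+1}}\Big)^{(j)}(t)\int v^j\Lambda(v)\,dv.\qquad\square$$

By (C2), the lemma applies to $L$ with $r=3$, to $m$ with $r=1$, and to $K(1-K)$ with $r=0$.

Put $\kappa=K(u_1\varphi(X_1))$. Then

$$ET_n=E\kappa=F(x)+\int_IL(u\varphi(y))f(y)\,dy+O(r_n),$$

so Lemma 1 and (4.1) give the mean. For the variance, use

$$n\operatorname{Var}T_n=E\kappa\,(1-E\kappa)-E[\kappa(1-\kappa)].$$

The first term is $F(x)(1-F(x))+O(h^2+r_n)$. Since $\kappa(1-\kappa)\le|\kappa-1\{X_1\le x\}|$, Lemma 1 shows that the second is $2c_1hf(x)/\varphi(x)+o(h)+O(r_n)$. The last assertion follows from $L(v)=O(|v|^{-5})$. $\square$

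### 4.2 Proof of Theorem 2(a)

Put $p_i=\widehat f_g(X_i)$ and $\Psi(u,t)=K(u\sqrt{t\vee\tau})-1\{u\ge0\}$, so that

$$\widehat F(x)=F_n(x)+\frac1n\sum_{i=1}^n\Psi(u_i,p_i).$$

For $t>\tau$ we have $\partial_t\Psi=m(u\sqrt t)/t$, and for $t<\tau$ the derivative vanishes. By (C2), for $t>0$ with $t\ne\tau$,

$$|\Psi|+t|\partial_t\Psi|+t^2|\partial_t^2\Psi|\le\frac C{(1+|u|\sqrt{t\vee\tau})^5}\le\frac C{1+u^2t}.\tag{4.2}$$

The bound on $|\Psi|$ holds for all $t\ge0$.

Let $f_g(y)=E\widehat f_g(y)$ and $b=\|k\|_\infty/(ng)=o(h^3)$. Given $X_1=y$, the pilot value $p_1$ is distributed as

$$\xi_y=\frac{k(0)}{ng}+\frac1{ng}\sum_{j\ge2}k\Big(\frac{y-X_j}g\Big),$$

a sum of independent terms with values in $[0,b]$. Therefore, for every $y$,

$$|E\xi_y-f_g(y)|\le b,\qquad\operatorname{Var}\xi_y\le bf_g(y),\qquad E(\xi_y-E\xi_y)^4\le b^3f_g(y)+3b^2f_g^2(y).\tag{4.3}$$

Points at distance more than $\delta$ from $y$ contribute at most $g^{-1}\sup_{|z|>\delta/g}k(z)=O(g^5)$ to $f_g(y)$. Taylor's formula and the symmetry of $k$ then give $f_g=f+\frac12\mu_2g^2f''+o(g^3)$ uniformly on $I$. Hence, uniformly for $y\in I$ and with $f=f(y)$,

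$$E(\xi_y-f)=\tfrac12\mu_2g^2f''(y)+o(h^3),\qquad E(\xi_y-f)^2=o(h^3),\qquad E(\xi_y-f)^4=o(h^6).$$

For $y\in I$ and all $t\ge0$ we also have

$$\Big|\Psi(u,t)-L(u\sqrt f)-\frac{m(u\sqrt f)}f(t-f)\Big|\le\frac{C(t-f)^2}{1+u^2}+C(t-f)^4.$$

When $|t-f|\le\frac12\min_I(f-\tau)$, this follows from Taylor's formula and (4.2). Otherwise the left side is at most $C(1+|t-f|)\le C(t-f)^4$.

Set $t=\xi_y$, take expectations, and integrate against $f(y)\,dy$ over $I$. Since $\int_I(1+u^2)^{-1}dy\le\pi h$, we obtain

$$E\widehat F(x)-F(x)-ER_n=\int_IL(u\sqrt f)f\,dy+\frac{\mu_2g^2}2\int_Im(u\sqrt f)f''\,dy+o(h^4).$$

By Lemma 1 with $\varphi=f^{1/2}$ and (4.1), the first integral is $\frac1{24}\mu_4h^4(1/f)'''(x)+o(h^4)$ and the second is $-\frac12\mu_2h^2(f''/f)'(x)+o(h^2)$. This proves (2.1).

If $\tau>0$, then $|R_n|\le Ch^5$ by (4.2). Suppose next that $f\ge\epsilon>0$ on a nondegenerate interval $J$. For large $n$ and all $y\in J$ we have $f_g(y)\ge\epsilon/4$. Markov's inequality and (4.3) then give $P(\xi_y<f_g(y)/4)=O(b^2)=o(h^6)$, uniformly on $J$. By (4.2),

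$$\sup_{y\in J\setminus I}E|\Psi(u,\xi_y)|=O(h^5).\tag{4.4}$$

If $F$ is concentrated on $J$, it follows that $ER_n=O(h^5)$. $\square$

### 4.3 Proof of Theorem 2(b)

We use the following form of the inequality of Efron & Stein (1981); see Boucheron, Lugosi & Massart (2013, Theorem 3.1). If $U,U_1,\dots,U_n$ are square integrable functions of independent variables $X_1,\dots,X_n$, and $U_j$ does not depend on $X_j$, then

$$\operatorname{Var}U\le\sum_jE(U-U_j)^2.$$

We also use the classical bound $\|F_n-F\|_\infty=O_P(n^{-1/2})$.

**Lemma 2.** *Suppose $k(0)>0$. For every sample, every real $x_0$ and every $\lambda\ge g$,*

$$\frac1n\sum_{i=1}^n\frac{\omega(X_i)}{p_i}\le C,\qquad\text{where }\ \omega(y)=\frac\lambda{\lambda^2+(y-x_0)^2}$$

*and $C$ depends only on $k$.*

*Proof.* Choose $\epsilon\in(0,1]$ with $k\ge\epsilon$ on $[-\epsilon,\epsilon]$, and cut the line into cells of length $\epsilon g$. If a cell contains $N$ observations, each of them has $p_i\ge\epsilon N/(ng)$. So the sum of $1/(np_i)$ over that cell is at most $g/\epsilon$. Since $|(\log\omega)'|\le1/\lambda$, the maximum of $\omega$ on a cell is at most $e$ times its average there. Summing over cells gives the bound $e\epsilon^{-2}\int\omega=e\pi\epsilon^{-2}$. $\square$

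Put

$$s=f(x),\qquad z_i=\frac{X_i-X_1}g,\qquad w_i=\frac1{1+u_i^2p_i},\qquad a_{ij}=\frac{k((X_i-X_j)/g)}{ngp_i}.$$

Note that $\sum_ja_{ij}=1$. Apply Lemma 2 with $(x_0,\lambda)=(X_1,g)$, using $(1+z^2)^2k(z)\le C$, and then with $(x_0,\lambda)=(x,Mh)$, where $M\ge g/h$. This gives the deterministic bounds

$$\sum_ia_{i1}(1+z_i^2)\le C,\qquad\frac1n\sum_{i:\,|u_i|>M}w_i\le\frac{Ch}M.\tag{4.5}$$

We also note that, by dominated convergence on $\{X_1\in I\}$,

$$E\beta(u_1)=hs\int\beta+o(h)\qquad\text{whenever }|\beta(u)|\le\frac C{1+u^2}.\tag{4.6}$$

*Step 1: deleting one observation.* For $i\ge2$, removing $X_1$ changes $p_i$ to $p_i'=p_i-k(z_i)/(ng)$. Since $p_i'\ge k(0)/(ng)$ and $k$ is bounded, $p_i'\le p_i\le Cp_i'$. The effect of the deletion is

$$\Delta:=\sum_{i\ge1}\Psi(u_i,p_i)-\sum_{i\ge2}\Psi(u_i,p_i')=\Psi(u_1,p_1)+\frac1{ng}\sum_{i\ge2}k(z_i)d_i,$$

where $d_i$ is the average of $\partial_t\Psi(u_i,\cdot)$ over $[p_i',p_i]$. Terms with $k(z_i)=0$ are omitted. By (4.2), $|d_i|\le Cw_i/p_i$, so (4.5) gives

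$$|\Delta|\le C\Big(w_1+\sum_ia_{i1}w_i\Big)\le C.\tag{4.7}$$

We shall compare $\Delta$ with $\psi(u_1)$, where

$$\psi(u)=L(u\sqrt s)+m_\gamma(u\sqrt s),\qquad\gamma=c\sqrt s.$$

The function $\psi$ is odd away from $0$. It satisfies $|\psi(u)|\le C/(1+u^2)$, because $1+v^2\le2(1+\gamma^2z^2)(1+(v-\gamma z)^2)$ and $\mu_2<\infty$. Put $\rho=\Delta-\psi(u_1)$, which is bounded. Steps 2 and 3 show that

$$E|\rho|=o(h).\tag{4.8}$$

*Step 2: $X_1$ close to $x$.* Fix $u$ and condition on $u_1=u$, so that $u_i=u-z_ig/h$. For an integrable function $\beta$ of bounded variation, integration by parts, as in Nadaraya (1965), gives

$$\sup_y\Big|\frac1{ng}\sum_i\beta\Big(\frac{X_i-y}g\Big)-\int\beta(z)f(y+gz)\,dz\Big|\le\frac{\mathrm{TV}(\beta)\,\|F_n-F\|_\infty}g=o_P(1).\tag{4.9}$$

Here we used $ng^2\to\infty$ and the fact that fixing $X_1$ changes $F_n$ by at most $1/n$.

Fix $A>0$. We have $f_g(y)\to s$ as $y\to x$ and $g\to0$. So (4.9) with $\beta=k$ shows that $p_i$ and $p_i'$ tend to $s$ in probability, uniformly over the indices with $|z_i|\le A$. Over the same indices, therefore,

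$$d_i=s^{-1}m\big((u-cz_i)\sqrt s\big)+o_P(1)$$

uniformly. Also $(ng)^{-1}\sum_ik(z_i)=p_1=O_P(1)$. A second application of (4.9), with $\beta(z)=k(z)\,m((u-cz)\sqrt s)\,1\{|z|\le A\}$, now yields

$$\frac1{ng}\sum_{i\ge2,\ |z_i|\le A}k(z_i)d_i\ \to\ \int_{-A}^Am(u\sqrt s-\gamma z)k(z)\,dz$$

in probability. By (4.5), the terms with $|z_i|>A$ add up to at most $C/A^2$ in absolute value. Moreover $\Psi(u,p_1)\to L(u\sqrt s)$ in probability. Letting $A\to\infty$, we conclude that $\rho\to0$ in probability given $u_1=u$.

Since $u_1$ has density $hf(x-hu)$, bounded convergence gives

$$E\big[|\rho|\,1\{|u_1|\le2M\}\big]=o(h)\qquad\text{for every fixed }M.$$

*Step 3: $X_1$ far from $x$.* Let $M\ge1\vee\sup_n(g/h)$ and $\bar w_i=w_i1\{|u_i|>M\}$. If $|u_1|>2M$ and $|u_i|\le M$, then $|u_1|\le2|u_i-u_1|\le C|z_i|$, and so $w_i\le1\le Cz_i^2/u_1^2$. By (4.7) and (4.5), on the event $|u_1|>2M$,

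$$|\rho|\le C\Big(\bar w_1+\sum_ia_{i1}\bar w_i+u_1^{-2}\Big).$$

Exchangeability and $\sum_ja_{ij}=1$ give

$$E\sum_ia_{i1}\bar w_i=\frac1nE\sum_{i,j}a_{ij}\bar w_i=\frac1nE\sum_i\bar w_i=E\bar w_1.$$

By (4.5), this is at most $Ch/M$. Using (4.6) for the term $u_1^{-2}$, we obtain

$$E\big[|\rho|\,1\{|u_1|>2M\}\big]\le Ch/M+o(h).$$

Since $M$ can be taken arbitrarily large, (4.8) follows.

*Step 4: the variance.* Put $\chi(u)=1\{u\ge0\}+\psi(u)=K_\gamma(u\sqrt s)$. Then

$$n\widehat F(x)=\sum_i\chi(u_i)+U,\qquad U=\sum_i\big[\Psi(u_i,p_i)-\psi(u_i)\big].$$

The variable $U$ is symmetric in the observations, and by Step 1, $U-\rho$ does not depend on $X_1$. The Efron–Stein inequality, the boundedness of $\rho$ and $\chi$, and (4.8) give

$$\operatorname{Var}U\le nE\rho^2=o(nh),\qquad\operatorname{Cov}\Big(\sum_i\chi(u_i),U\Big)=n\operatorname{Cov}(\chi(u_1),\rho)=o(nh).$$

Hence $n\operatorname{Var}\widehat F(x)=\operatorname{Var}\chi(u_1)+o(h)$. By (4.6) and the oddness of $\psi$,

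$$E\chi(u_1)=F(x)+o(h),\qquad E\big[\chi(u_1)(1-\chi(u_1))\big]=h\sqrt s\,V(\gamma)+o(h).$$

The identity $\operatorname{Var}\chi=E\chi\,(1-E\chi)-E[\chi(1-\chi)]$ now gives (2.2). $\square$

### 4.4 Proof of the Proposition

(i) Expanding the product in the definition of $V$ gives

$$V(\gamma)=2c_1-\int m(v)\Big\{2\int K(v+\gamma z)k(z)\,dz-1\Big\}dv-\int m_\gamma^2.$$

The expression in braces is odd and nondecreasing in $v$, and $vm(v)\ge0$. So the first integral is nonnegative. The second is positive because $\int vm_\gamma(v)\,dv=\mu_2/2>0$. At $\gamma=0$ the two integrals equal $c_1$ and $\frac14\int v^2k^2$.

(ii) By (2.1) it suffices to bound $ER_n$ from below. By (4.4) with $J=(0,x]$, the observations to the left of $I$ contribute $O(h^5)$. Each observation to the right of $I$ contributes a nonnegative amount.

For a small $\epsilon>0$, define $y_h$ by $e^{-y_h}=\epsilon h^2/\log^2h$. Let $y\in[y_h,y_h+1]$ and let $n$ be large. Then $u^2\le5h^{-2}\log^2h$ and

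$$E\xi_y\le f_g(y)+b\le e^{1-y}+O(g^5)+b.$$

Thus $u^2E\xi_y\le5e\epsilon+o(1)$ uniformly in such $y$. If $\epsilon$ is small enough, Jensen's inequality gives

$$E\Psi(u,\xi_y)=EK\big(u\sqrt{\xi_y}\big)\ge\tfrac12-\|k\|_\infty\big(u^2E\xi_y\big)^{1/2}\ge\tfrac14.$$

The interval $[y_h,y_h+1]$ has probability $(1-e^{-1})\epsilon h^2/\log^2h$, which proves the claim. $\square$
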